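\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}

\title{Block Markov Clustering Is Minimax Optimal for Bounded, Rapidly Mixing Chains at Path Lengths of Order $n\ln n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Markov Chains (BMCs) are often fitted to sequential data that has no true clusters. We determine what this costs for Markov chains of fixed order $r$ on $n$ states, with transition probabilities at most $C/n$ and bounded mixing time, observed for $\ell=\Theta(n\ln n)$ steps. No block structure, low rank, or smoothness is assumed.

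We first show that, after a random relabeling of the states, the trajectory of every such chain can be coupled to agree at nearly all times with that of a BMC whose clusters have negligible entropy given the trajectory. We then compare clustering with an oracle that knows the chain up to the names of its states. Suppose that the information load of each state is at most $\kappa$, and that $\ell\sim\lambda n\ln n/((r+1)\kappa)$. Maximizing an entropy-penalized likelihood over pruned BMCs then loses at most
\[
\frac{\kappa}{r+1}\cdot\frac{(\lambda-1)_+}{\lambda+r}+o(1)
\]
nats per observation against the oracle. If $C$ and the bound on the mixing time exceed explicit constants, then no predictor has a smaller worst-case loss.

These results concern the global maximum of the penalized likelihood. We do not give an efficient algorithm for finding it.
\end{abstract}

\section{Introduction}

A sequence of observations from a large state space is hard to model, because most of the transitions that could occur are never seen. A common response is to group the states into clusters and to let the transition probabilities depend only on these clusters. The resulting model is the Block Markov Chain (BMC) \cite{spy}, a close relative of the class-based language model \cite{brown}. The theory is well developed when the data is generated by a BMC with a fixed number of distinguishable clusters. On $n$ states, the clusters then become exactly recoverable at path lengths of order $n\ln n$ \cite{spy}.

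Real data is not generated in this way. Van Werde, Senen--Cerda, Kosmella, and Sanders \cite{source} fitted BMCs to animal movements, DNA, text, and stock returns. They found meaningful clusters, and also clear signs that the model was violated. They asked whether a BMC has any benefit over models with fewer assumptions, and gave simulation evidence that it does when data is sparse. They refrained from a comparison with model-free methods, since the amount of data would decide its outcome.

We make this comparison mathematically. To give an example, consider a listening history in which every song is replaced by an arbitrary serial number. One analyst clusters the songs and predicts with a BMC. A second analyst is told the true transition matrix, but not which serial number belongs to which song, and has unlimited computing power. No method that ignores the names of the states can beat the second analyst on average. We ask:
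\begin{enumerate}
\item Does it make sense to speak of the clusters of a chain that has no block structure?
\item How much does the first analyst lose against the second, as a function of the amount of data?
\item Could a method that does not use clusters lose less?
\end{enumerate}

\subsection{Contributions}

We answer these questions for Markov chains of fixed order $r$ with transition probabilities of order at most $1/n$ and bounded mixing time, at path lengths $\ell=\Theta(n\ln n)$.
\begin{enumerate}
\item[a.] Every such chain is close, after relabeling, to a BMC whose clusters are nearly determined by its trajectory, in the sense of conditional entropy (Theorem~\ref{thm:rep}).
\item[b.] A penalized and pruned version of the likelihood used in \cite{spy,source} has an explicit regret bound against the oracle (Theorem~\ref{thm:upper}). The procedure needs the order $r$, but not the number of clusters or any constant of the chain.
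\item[c.] The bound is the exact minimax regret over all predictors, provided that the constants which define the class of chains are not too small (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Summary of the findings}

The result is easiest to state for first-order chains. Let $\kappa$ bound the information load of a state. For a doubly stochastic matrix, this load is the Kullback--Leibler (KL) divergence of the state's row from the uniform distribution plus that of its column. With $\ell^*=n\ln n/(2\kappa)$, the minimax regret per observation is asymptotically
\[
\frac{\kappa}{2}\cdot\frac{(\ell-\ell^*)_+}{\ell+\ell^*}.
\]
For path lengths of order $n\ln n$ up to $\ell^*$, clustering thus matches the oracle on every chain in the class. Beyond $\ell^*$ there are chains on which the oracle can identify the states, while their interactions are too numerous to learn. Every method then loses, and clustering loses the least in the worst case.

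The main step is Theorem~\ref{thm:rep}. We start with one cluster per state. Whenever the data cannot tell many clusters apart, we merge them, and we show that this hardly changes the law of the data. When the merging stops, describing the remaining clusters costs about as much as the oracle spends on identifying the states. The oracle's only remaining advantage is that it knows the transition probabilities between small clusters. A combinatorial inequality bounds that advantage.

\subsection{Related literature}

\paragraph{Clustering in Markov chains and random graphs}
Recovery of clusters and low-rank structure from one trajectory is studied in \cite{spy,zw}, and estimation of the number of clusters in \cite{vuren}. These works assume that the structure is present, at least approximately. For graphs, block models have been justified as approximations to smooth graphons \cite{ow}. Our chains need not be entrywise close to any block matrix with few blocks. Penalizing a block model by the description length of its partition is established practice; see \cite{pr} for sequences.

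\paragraph{Competing with an oracle}
For independent observations, one can compete with an oracle that knows the distribution up to relabeling \cite{osz,os,vv}. Han, Niles-Weed, Shen, and Wu \cite{hnsw} obtain the optimal regret up to logarithmic factors, and name $N$-gram models as a further direction. For dependent data, \cite{do} studies the compression of unlabeled Markov sources, and \cite{foop} establishes competitive properties of Kneser--Ney smoothing. If the oracle also knows the labels, then vanishing regret for first-order chains requires $\ell\gg n^2$, even under rapid mixing \cite{tjw}; see also \cite{hjw}. We are not aware of an earlier determination of the limiting regret against the relabeling oracle at the scale $n\ln n$.

\paragraph{Tools used in the proofs}
Lemma~\ref{lem:cover} is a form of the soft covering lemma \cite{wyner,hv}. Revealing a few hidden variables to decorrelate the others is the pinning argument of \cite{montanari,rt,ckpz}. Concentration of posterior marginals, which we need in Lemma~\ref{lem:amb}, was proved in a different setting and by different means in \cite{bp}. We derive it from pinning and Marton's inequality \cite{marton}. Transferring entropies along a coupling by a Lipschitz log-likelihood is done in \cite{pw}.

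\subsection*{Structure of this paper}
Section~\ref{sec:problem} defines the regret. Section~\ref{sec:prelim} describes the chains, the clustering procedure, and the distance that we use. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:concl} discusses their scope. The proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

We observe a sequence $X_{1:\ell}$ with values in $[n]:=\{1,\ldots,n\}$ and law $\PP$. A \emph{predictor} is a probability distribution $\mathbb{A}$ on $[n]^\ell$. Its loss $-\ln\mathbb{A}(X_{1:\ell})$ is the sum of the logarithmic losses of its one-step predictions. We call $\mathbb{A}$ \emph{label-blind} if it is invariant under permutations of $[n]$.

Throughout, $\rho$ denotes a uniform permutation of $[n]$ that is independent of the object to which it is applied. Let $\PP^\sym$ be the law of $\rho(X_{1:\ell})$. A label-blind predictor has the same expected loss under $\PP$ as under $\PP^\sym$. The best one is therefore $\PP^\sym$ itself, and its expected loss is the entropy $H(\PP^\sym)$. This is the oracle. The \emph{regret} of a predictor is
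\begin{equation}
\Reg(\mathbb{A},\PP):=\frac1\ell\Bigl(\E_{\PP}[-\ln\mathbb{A}(X_{1:\ell})]-H(\PP^\sym)\Bigr).
\end{equation}

For label-blind $\mathbb{A}$, the regret equals $\KL(\PP^\sym;\mathbb{A})/\ell$. By the chain rule, this is a sum of nonnegative terms, one for each time step. Vanishing regret thus also gives vanishing excess loss per observation on the second half of the trajectory, the part used for validation in \cite{source}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Models}

\subsubsection{Main model: Markov chains without block structure}

Fix $r\ge1$. A chain $P$ of order $r$ specifies a distribution $P(\cdot\mid a)$ on $[n]$ for each \emph{context} $a\in[n]^r$. All chains start with $r$ independent uniform states. We write $\PP$ and $\QQ$ for the laws of the length-$\ell$ trajectories of chains $P$ and $Q$.

The chain has \emph{mixing time at most $\tau$} if, for any two initial contexts, the laws of the context after $\tau$ steps are within total variation distance $1/2$. The contexts then have a unique equilibrium distribution $\pi$.

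Let $h(z):=z\ln z-z+1\ge0$. For a \emph{window} $y=(y_0,\ldots,y_r)=(a,j)\in[n]^{r+1}$ and a state $i$, define
\begin{equation}
\iota_P(y):=\frac{\pi(a)}{n}\,h\bigl(nP(j\mid a)\bigr),
\qquad
\kappa_P(i):=n\sum_{s=0}^r\ \sum_{y:\,y_s=i}\iota_P(y).
\end{equation}
The sum of $\iota_P$ over all windows is $\ln n$ minus the entropy rate. The \emph{information load} $\kappa_P(i)$ is $n$ times the part of this sum in which $i$ participates. For $r=1$ and uniform $\pi$, it is the sum of the row and column divergences mentioned in the introduction.

For $C\ge1$ and $\kappa>0$, let $\cM_n(C,\tau,\kappa)$ be the class of chains of order $r$ on $[n]$ that have mixing time at most $\tau$ and satisfy
\[
P(j\mid a)\le C/n\quad\text{and}\quad\kappa_P(i)\le\kappa\qquad\text{for all }a,i,j.
\]
Transition probabilities may vanish, and the equilibrium distribution need not be uniform.

\subsubsection{BMCs and pruned BMCs}

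A \emph{clustering} is a surjection $\sigma:[n]\to[K]$, for any $K$. Its proportions are $\alpha_k:=\#\sigma^{-1}(k)/n$, and we put $\Ent(\sigma):=\sum_k\alpha_k\ln(1/\alpha_k)$. A chain $Q$ is a \emph{BMC} with clustering $\sigma$ if $Q(j\mid a)$ depends only on $\sigma(a)$ and $\sigma(j)$.

Call a tuple $(k_0,\ldots,k_r)$ of clusters \emph{large} if $\alpha_{k_0}\cdots\alpha_{k_r}\ge1/n$, and \emph{small} otherwise. There are at most $n$ large tuples. A \emph{pruned BMC} has the form
\[
Q_{\sigma,\theta}(j\mid a)=\frac{\theta(\sigma(a),\sigma(j))}{\sum_{j'}\theta(\sigma(a),\sigma(j'))},
\]
where $\theta=1$ on all small tuples. On large tuples, $\theta$ takes values in the grid $\{e^{t/\ln n}:t\in\mathbb{Z},\ |t|\le\ln^2n\}$.

\subsection{Clustering procedure}

Given a sequence $x\in[n]^\ell$, maximize the penalized log-likelihood over all pruned BMCs:
\begin{equation}\label{eq:score}
\mathcal{S}(x):=\max_{\sigma,\theta}\bigl\{\ln\QQ_{\sigma,\theta}(x)-n\Ent(\sigma)\bigr\}.
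\end{equation}
The associated predictor is $\mathbb{A}^*(x):=e^{\mathcal{S}(x)}/\sum_{x'}e^{\mathcal{S}(x')}$. It is label-blind.

There are $2^{n-1}$ vectors of cluster sizes, at most $e^{n\Ent(\sigma)}$ clusterings with the sizes of $\sigma$, and at most $(2\ln^2n+1)^n$ choices of $\theta$. Bounding the maximum by a sum therefore gives
\begin{equation}\label{eq:kraft}
-\ln\mathbb{A}^*(x)\le-\mathcal{S}(x)+O(n\ln\ln n).
\end{equation}

\subsection{Method for comparing models}

For two laws on $[n]^\ell$, let
\[
\bar d(\PP,\QQ):=\min\ \frac1\ell\,\E\bigl[\#\{t:X_t\ne X_t'\}\bigr],
\]
where the minimum is over couplings of $X\sim\PP$ and $X'\sim\QQ$. This is a metric, and $\bar d(\PP^\sym,\QQ^\sym)\le\bar d(\PP,\QQ)$.

\section{Results}\label{sec:results}

\subsection{Clusters within a chain without block structure}

\begin{theorem}\label{thm:rep}
Fix $r,C,\tau,\kappa$ and $\eps>0$, and let $\ell=\Theta(n\ln n)$. There is a constant $\tau'$ such that the following holds for all large $n$ and every $P\in\cM_n(C,\tau,\kappa)$. There is a BMC $Q$ of order $r$, with clustering $\sigma$, transition probabilities at most $(C+1)/n$, and mixing time at most $\tau'$, for which
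\begin{enumerate}
\item[(a)] $\bar d(\PP^\sym,\QQ^\sym)\le\eps$;
\item[(b)] $H\bigl(\sigma\circ\rho^{-1}\mid\rho(X')\bigr)\le\eps\,n\ln n$, where $X'\sim\QQ$;
\item[(c)] $\frac1n\sum_i(\kappa_Q(i)-\kappa)_+\le\eps$.
\end{enumerate}
\end{theorem}

Property (a) alone holds with one cluster per state, and property (b) alone holds with a single cluster. The content of the theorem is that both can hold together. Note that $Q$ depends on $\ell$. The clusters describe the chain at the resolution that the amount of data permits.

\subsection{The regret of clustering}

For $\lambda>0$, put
\[
R(\lambda):=\frac{\kappa}{r+1}\cdot\frac{(\lambda-1)_+}{\lambda+r}.
\]

\begin{theorem}\label{thm:upper}
Fix $r,C,\tau,\kappa$, and suppose that $(r+1)\kappa\ell/(n\ln n)\to\lambda\in(0,\infty)$. Then
\[
\limsup_{n\to\infty}\ \sup_{P\in\cM_n(C,\tau,\kappa)}\Reg(\mathbb{A}^*,\PP)\le R(\lambda).
\]
\end{theorem}

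In particular, for $\lambda\le1$, no label-blind method improves on $\mathbb{A}^*$ by a constant per observation on any chain in the class. This holds even for a method that was designed for that one chain.

\subsection{The regret of every other method}

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, suppose also that $\tau\ge2r$ and $\ln C\ge\kappa\max\{\lambda,r+1\}^{r-1}$. Then
\[
\lim_{n\to\infty}\ \inf_{\mathbb{A}}\ \sup_{P\in\cM_n(C,\tau,\kappa)}\Reg(\mathbb{A},\PP)=R(\lambda),
\]
where the infimum is over all predictors.
\end{theorem}

For $r=1$ the extra conditions are $\tau\ge2$ and $C\ge e^\kappa$. When $\lambda>1$, the hardest chains have two sorts of states. A fraction $r/(\lambda+r)$ are simple, and transitions involving them suffice to identify the others. The other states spend the rest of their load on interactions with each other, almost none of which is observed twice.

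\section{Conclusions}\label{sec:concl}

For bounded, rapidly mixing chains and paths of length $\Theta(n\ln n)$, the use of a BMC does not have to be justified by the presence of true clusters. A penalized and pruned BMC likelihood matches the oracle up to an explicit path length. Beyond it, and under the conditions of Theorem~\ref{thm:lower}, it has the smallest possible worst-case regret.

The results have three limitations. We do not know how to compute \eqref{eq:score} efficiently, and we make no claim about the spectral and hill climbing algorithms of \cite{spy}. The bound $C/n$ excludes heavy-tailed transition probabilities such as those found for text in \cite{source}. Finally, the bounded mixing time excludes slow local motion such as that in the animal movement data.

\appendix
\section*{Overview of the appendices}

Appendix~\ref{app:poisson} replaces a trajectory by a Poisson process of short segments. Appendix~\ref{app:merge} constructs the clusters and proves Theorem~\ref{thm:rep}. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}.

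We write $d:=\ell/n=\Theta(\ln n)$. The letter $c$ denotes constants that do not depend on $n$. All asymptotic estimates are uniform over the chains, and over the designs and groups introduced below. Besides Pinsker's and Fano's inequalities, we use two standard results.
\begin{itemize}
\item \emph{Marton's inequality} \cite{marton}. A product measure on $N$ coordinates can be coupled with its conditioning on an event of probability $p$ so that at most $\sqrt{(N/2)\ln(1/p)}$ coordinates differ in expectation.
\item \emph{The Poincar\'e inequality} \cite[Chapter 18]{lp}. Let $\xi$ be a Poisson process with total intensity $D$. If adding a point changes $f$ by at most $c$, then $\operatorname{Var}[f(\xi)]\le c^2D$.
\end{itemize}

\section{From trajectories to Poisson processes}\label{app:poisson}

Fix $\eta\in(0,1)$ and an integer $L>r$, and let $m:=\lceil\ell/L\rceil$. A \emph{segment} is an element of $[n]^L$.

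\begin{lemma}\label{lem:couple}
Let $P$ have mixing time at most $\tau$, and let $\ell$ be large.
\begin{enumerate}
\item[(i)] The chain $\tilde P:=(1-\eta)P+\eta/n$ satisfies $\bar d(\PP,\tilde\PP)\le6\tau\sqrt\eta$ and $\TV(\pi,\tilde\pi)\le2\tau\eta$.
\item[(ii)] The concatenation of $m$ independent length-$L$ trajectories of $P$, cut at length $\ell$, is within $\bar d$-distance $2(r+2\tau)/L$ of $\PP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two copies of $P$ with different initial contexts can be coupled to differ at no more than $2\tau$ times in expectation. Indeed, attempt a maximal coupling of the contexts every $\tau$ steps, and keep the copies together after the first success. For (ii), draw the first $r$ states of each segment independently and then use this coupling.

For (i), cut time into stretches of length $L':=\lceil\eta^{-1/2}\rceil$. Over one stretch, $\tilde P$ agrees with a copy of $P$ started from the same context with probability at least $1-\eta L'$. Couple this copy with the trajectory of $P$ as above. This gives $\bar d\le\eta L'+4\tau/L'\le6\tau\sqrt\eta$. Running both chains for $\tau$ steps gives $\TV(\pi,\tilde\pi)\le\tau\eta+\TV(\pi,\tilde\pi)/2$.
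\end{proof}

Now fix $P\in\cM_n(C,\tau,\kappa)$, and set
\[
w(a,j):=n\tilde P(j\mid a)\in[\eta,C],
\qquad
\psi(y):=\prod_{t=r+1}^Lw(y_{t-r},\ldots,y_t)\in[\eta^L,C^L].
\]
A vector $v\in[n]^n$ assigns a \emph{type} $v_i$ to each state $i$. The idea is that $i$ imitates the state $v_i$ of $\tilde P$. For a tuple $x$ of states, $v_x$ denotes the tuple of their types. Let $z_a:=n^{-1}\sum_jw(v_a,v_j)$, and define the chain
\[
Q_v(j\mid a):=\frac{w(v_a,v_j)+(1-z_a)_+}{n\max\{z_a,1\}}.
\]
It is a BMC for any clustering on whose clusters $v$ is constant, and $Q_{\mathrm{id}}=\tilde P$. Moreover,
\begin{equation}\label{eq:Qv}
\eta/C\le nQ_v\le C+1,\qquad|nQ_v(j\mid a)-w(v_a,v_j)|\le C|z_a-1|.
\end{equation}
By the lower bound, the laws of the context after $r$ steps overlap by at least $(\eta/C)^r$. So $Q_v$ has mixing time at most $\tau':=r\lceil(C/\eta)^r\rceil$.

Let $\mathcal{Z}_v$ be the multiset of $m$ independent length-$L$ trajectories of $Q_v$. Let $\cN_v$ be the Poisson process on $[n]^L$ with intensity $mn^{-L}\psi(v_x)$ at $x$. For the laws of two random multisets, let $\W$ be the smallest expected size of the symmetric difference under a coupling.

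\begin{lemma}\label{lem:poisson}
With $\zeta(v):=n^{-r}\sum_a|z_a-1|$, it holds that $\W(\mathcal{Z}_v,\cN_v)\le\sqrt m+cm\zeta(v)$.
\end{lemma}

\begin{proof}
Replace the $L-r$ transition factors one at a time and use \eqref{eq:Qv}. This shows that the law of a segment of $Q_v$ is within $\ell^1$-distance $c\zeta(v)$ of $x\mapsto n^{-L}\psi(v_x)$. Two Poisson processes can be coupled at a cost equal to the $\ell^1$-distance between their intensities. Replacing $m$ by a Poisson variable with mean $m$ costs at most $\sqrt m$.
\end{proof}

\section{Merging clusters that the data cannot tell apart}\label{app:merge}

Fix also $\gamma\in(0,1)$, and put
\[
\Lambda:=\lceil n^\gamma\rceil,\qquad g:=\lceil n/\ln^5n\rceil,\qquad M:=g\lceil\ln^2n\rceil,\qquad\vartheta:=1/\ln n.
\]
A \emph{design} $(\sigma,v)$ is a clustering whose cluster sizes are powers of $\Lambda$ not exceeding $g$, together with a type vector that is constant on clusters.

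\begin{proposition}\label{prop:design}
There is a random design $(\sigma,v)$ with the following properties.
\begin{enumerate}
\item[(i)] $\E[\W(\cN_{\mathrm{id}}^\sym,\cN_v^\sym)]=o(\ell)$, where the expectation is over the design.
\item[(ii)] Every realization satisfies $H(\sigma\circ\rho^{-1}\mid\rho(\cN_v))\le(4\gamma+o(1))\,n\ln n$.
\item[(iii)] For fixed $j$, the types of $j$ independent uniform states have a law, averaged over the design, that is within $o(1)$ of uniform on $[n]^j$ in total variation.
\end{enumerate}
\end{proposition}

\subsection{Groups and side information}

Fix a design. A \emph{group} is a set of $K=\lfloor g/s\rfloor$ clusters of a common size $s$. Number these clusters $1,\ldots,K$, let $u_1,\ldots,u_K$ be their types, and let $G$ be their union. Then $g/2\le\#G\le g$.

Permute the states uniformly within $G$ and, independently, within its complement. One further uniform permutation yields the law $\cN_v^\sym$, so it suffices to construct couplings of this partially permuted process. After the partial permutation, let $k(i)$ be the cluster of $i\in G$, and let $U_j$ be the type of $j\notin G$. Set $U_j:=1$ for $j\in G$.

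Let $\cN^0$ consist of the segments that avoid $G$. For $x=(t,x')\in[L]\times[n]^{L-1}$, let $\psi_x(u)$ be the value of $\psi$ at the tuple $U_{x'}$ with $u$ inserted in position $t$. Given the permutations, let $\xi_i$ for $i\in G$ be Poisson processes on $[L]\times[n]^{L-1}$ with intensities $mn^{-L}\psi_x(u_{k(i)})$, independent of each other and of $\cN^0$. Each has $O(d)$ points in expectation.

We read a point of $\xi_i$ as a segment by inserting $i$ in position $t$. On segments with at most one coordinate in $G$, the process $\cN^0+\sum_i\xi_i$ has the law of the partially permuted $\cN_v$. In both processes, the expected number of other segments is $O(dg^2/n)=o(dg)$. We may therefore work with $\cN^0$ and $(\xi_i)$ at a cost of $o(dg)$.

A \emph{pin} is a pair $Z=(i,U_i)$ with $i$ uniform on $[n]$. Let $Z_1,Z_2,\ldots$ be pins with independent positions, and set
\[
\Delta_j:=H(Z_{j+1}\mid\cN^0,Z_1,\ldots,Z_j).
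\]
The pins are exchangeable given $\cN^0$, so $\Delta_j$ is nonincreasing. It lies between $\ln n$ and $2\ln n$. Hence there is a $j\le M\lceil\ln^2n\rceil$ with
\begin{equation}\label{eq:pin}
\Delta_j-\Delta_{j+M}\le\vartheta.
\end{equation}
Fix the smallest such $j$. Let $A:=(\cN^0,Z_1,\ldots,Z_j)$, and call the later pins \emph{fresh}. Neither $j$ nor the law of $(U,A)$ depends on the types in $G$.

Let $q_i=q_i(A)$ be the conditional law of $U_i$ given $A$. Let $\bar\psi_x(u)$ be the mean of $\psi_x(u)$ when the $L-1$ types are drawn independently from the corresponding laws $q_i$. Let $F_k$ be the law of the Poisson process with intensity $mn^{-L}\bar\psi_x(u_k)$. This law depends on $A$.

\begin{lemma}\label{lem:mf}
There are processes $(\bar\xi_i)_{i\in G}$ which, given $A$ and $(k(i))_{i\in G}$, are independent with laws $F_{k(i)}$, and which satisfy $\E\sum_i|\xi_i\triangle\bar\xi_i|=o(dg)$. The same holds for any other assignment of types to $G$.
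\end{lemma}

\begin{proof}
Generate $\xi_i$ by thinning. Draw a Poisson number of candidates with mean $C^LmL/n$. Each candidate has a uniform position $t$ and $L-1$ fresh pins, which provide $x'$ and $U_{x'}$. Keep it with probability $\psi_x(u_{k(i)})/C^L$. The expected number of pins used for all of $G$ is $O(dg)=o(M)$. The event that more than $M$ are needed has superpolynomially small probability, and contributes $o(1)$ to the cost.

By \eqref{eq:pin}, each of the first $M$ fresh pins has conditional mutual information at most $\vartheta$ with its predecessors, given $A$. By Pinsker's inequality, they can be coupled one at a time with variables that are independent and identically distributed given $A$, so that each pair differs with probability at most $\sqrt\vartheta$. Running the thinning with these variables produces $(\bar\xi_i)$, at a cost of $O(dg\sqrt\vartheta)$.
\end{proof}

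\subsection{Ambiguous clusters}

Define
\[
f_k(\xi):=\ln\frac{\sum_{k'=1}^KF_{k'}(\xi)}{F_k(\xi)},
\qquad
\Phi_k(A):=\E_{\xi\sim F_k}[f_k(\xi)].
\]
Thus $f_k$ is the logarithmic loss of guessing the cluster of a state from its segments. Jensen's inequality gives $0\le\Phi_k\le\ln K$. Call cluster $k$ \emph{ambiguous} if $\E[\Phi_k(A)]\ge3\ln\Lambda$. This property depends only on the design and the group, and it implies that $K\ge\Lambda^3$.

The next lemma turns ambiguity on average into ambiguity with high probability. This is what allows us to choose the clusters to merge without looking at the data.

\begin{lemma}\label{lem:amb}
Adding a point to $\xi$ changes $f_k(\xi)$ by at most a constant. If $k$ is ambiguous, then $\E\bigl[F_k\{\xi:f_k(\xi)<2\ln\Lambda\}\bigr]=o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: continuity.} Up to a term that depends only on $\xi$,
\[
\ln F_k(\xi)=\sum_{x\in\xi}\ln\bar\psi_x(u_k)-mn^{-L}\sum_x\bar\psi_x(u_k).
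\]
Since $\bar\psi\in[\eta^L,C^L]$, the first claim follows. The Poincar\'e inequality then shows that $f_k$ has variance $O(d)$ under $F_k$. As $\ln\Lambda=\Theta(d)$, it remains to prove that the event
\[
\mathcal{E}:=\{\Phi_k(A)<\E[\Phi_k(A)]-\tfrac12\ln\Lambda\}
\]
has probability $o(1)$.

For two families of marginals, write $\|q-q'\|:=n^{-1}\sum_i\TV(q_i,q_i')$. Let $\delta_x$ be the sum of $\TV(q_i,q'_i)$ over the $L-1$ states in $x$. Replacing $q$ by $q'$ changes $\bar\psi_x(u)$ and its logarithm by at most $c\delta_x$, for every $u$. So it changes $f_k(\xi)$ by at most $c\sum_{x\in\xi}\delta_x+cd\|q-q'\|$. The two versions of $F_k$ can be coupled to differ in at most $cd\|q-q'\|$ points on average. Consequently,
\begin{equation}\label{eq:lip}
|\Phi_k(A)-\Phi_k(A')|\le cd\,\|q(A)-q(A')\|.
\end{equation}

\emph{Step 2: a short message cannot change the marginals.} Let $\mathrm{TC}(A)\ge0$ be the KL divergence between the conditional law of $M$ fresh pins given $A$ and the product of its marginals. By \eqref{eq:pin}, $\E[\mathrm{TC}(A)]\le M\vartheta$.

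Consider any joint law of $(U,A,\Xi)$ in which $U$ given $A$ has its original conditional law. Draw $M$ fresh pins $\mathbf{Z}$ from $U$, and let $Z$ be one of them. Then
\[
H(\Xi\mid A)\ge H(\mathbf{Z}\mid A)-H(\mathbf{Z}\mid A,\Xi)\ge M\,I(Z;\Xi\mid A)-\E[\mathrm{TC}(A)].
\]
Let $q^U$ denote the marginals of $U$ given $(A,\Xi)$. Since $I(Z;\Xi\mid A)=n^{-1}\sum_iI(U_i;\Xi\mid A)$, Pinsker's inequality gives
\begin{equation}\label{eq:stab}
\E\|q^U-q(A)\|\le\Bigl(\frac{\E[\mathrm{TC}(A)]+H(\Xi\mid A)}{M}\Bigr)^{1/2}.
\end{equation}

\emph{Step 3: conditioning on $\mathcal{E}$ is a short message.} Suppose that $\mathcal{E}$ has probability at least $\sqrt\vartheta$. The pair $(U,A)$ is a function of at most $3n$ independent coordinates:
\begin{itemize}
\item the transpositions in a Fisher--Yates shuffle of the complement of $G$;
\item the unpermuted process $\cN^0$, split according to the first state of a segment;
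\item the unpermuted positions of the $j$ pins.
\end{itemize}
Changing one transposition changes the permutation in at most three places. Except with superpolynomially small probability, every state occurs in at most $\ln^2n$ segments and pins. This remains true after conditioning on $\mathcal{E}$.

Marton's inequality therefore couples $(U,A)$ with a copy $(U',A')$ conditioned on $\mathcal{E}$ so that they differ in $O(n^{2/3})$ types, segments, and pins in expectation. Each difference can be described with $O(\ln n)$ nats. Hence $H(A'\mid A)$ and $H(A\mid A')$ are $o(M)$.

The event $\mathcal{E}$ depends only on $A$. So $U'$ given $A'$ has the original conditional law, and $\E[\mathrm{TC}(A')]\le M\sqrt\vartheta$. Apply \eqref{eq:stab} to $(U,A,A')$ and to $(U',A',A)$. The marginals of $U$ and of $U'$ given $(A,A')$ are at expected distance at most $\E[\#\{i:U_i\ne U'_i\}]/n=o(1)$. The triangle inequality now yields $\E\|q(A)-q(A')\|=o(1)$.

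By \eqref{eq:lip}, $\E[\Phi_k(A)]-\E[\Phi_k(A')]=o(d)$. By the definition of $\mathcal{E}$, this difference exceeds $\frac12\ln\Lambda$. This is a contradiction for large $n$, so $\mathcal{E}$ has probability less than $\sqrt\vartheta$.
\end{proof}

\subsection{One merging step}

\begin{lemma}\label{lem:cover}
Let $F_0$ and $(F_k)_{k\in B}$ be distributions on a countable set, with $B$ finite, and let $F_B$ be the average of the latter. For $D>0$, let $p$ be the average of $F_k\{F_k>DF_0\}$ over $k\in B$. If $k_1,k_2,\ldots$ are drawn from $B$ without replacement and $\mu$ is a fixed probability vector, then
\[
\E\Bigl[\TV\Bigl(\sum_t\mu_tF_{k_t},F_B\Bigr)\Bigr]\le p+\sqrt D\,\|\mu\|_2.
\]
\end{lemma}

\begin{proof}
Replacing each $F_k$ by $F_k':=F_k\mathbf{1}[F_k\le DF_0]$ costs at most $p$. Different draws are negatively correlated, so the variance of $\sum_t\mu_tF'_{k_t}(\xi)$ is at most $\|\mu\|_2^2DF_0(\xi)F_B(\xi)$. Take square roots, sum over $\xi$, and apply the Cauchy--Schwarz inequality.
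\end{proof}

Suppose that at least $\gamma K$ clusters in the group are ambiguous. Since $K\ge\Lambda^3$, we can choose a set $B$ of ambiguous clusters such that $\#B\ge\gamma K/2$ and $\#B$ is a multiple of $\Lambda$. Draw $\#B/\Lambda$ \emph{representatives} from $B$ without replacement. Merge the clusters of $B$ into $\#B/\Lambda$ clusters of size $s\Lambda\le g$, and give these the types of the representatives. Let $v'$ be the new type vector.

\begin{lemma}\label{lem:merge}
It holds that $\E[\W(\cN_v^\sym,\cN_{v'}^\sym)]=o(dg)$, where the expectation is over the representatives.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mf}, we may use the processes $\bar\xi_i$ for both designs, with the same $A$. Let the partial permutations agree outside the $N:=s\#B$ states of $B$, and use the same $\bar\xi_i$ there. It suffices to show that, in each design, the remaining $N$ processes can be coupled at cost $o(dg)$ with independent samples from $F_B$.

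In both designs these states are divided equally among $K'$ clusters whose types are drawn from $B$ without replacement. Here $K'=\#B$ for the old design and $K'=\#B/\Lambda$ for the new one. Reveal the states one at a time. When $t$ states remain, the next process has conditional law $\sum_e\mu_eF_{k_e}$, where $k_e$ is the $e$th draw from $B$ and $\mu_e$ is the proportion of the remaining states in the $e$th cluster. The vector $\mu$ is independent of $A$ and of the draws, and $\E\|\mu\|_2^2\le1/t+1/K'$.

Apply Lemma~\ref{lem:cover} with $F_0=K^{-1}\sum_{k\le K}F_k$ and $D=K/\Lambda^2$. Lemma~\ref{lem:amb} gives $\E[p]=o(1)$, and $D/K'\le2/(\gamma\Lambda)$. Averaged over $t\le N$, a maximal coupling with $F_B$ therefore fails with probability at most
\[
\E[p]+3\sqrt{D/K'}=o(1).
\]
The number of points in each process has second moment $O(d^2)$. By the Cauchy--Schwarz inequality, the failures cost $o(dN)$ in total.
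\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}

Start with singleton clusters and $v=\mathrm{id}$. For each cluster size, split the clusters of that size into groups by a fixed rule, leaving fewer than $g$ states over. If at least a fraction $\gamma$ of the clusters in some group are ambiguous, perform one merging step in that group and form the groups again. Otherwise, stop.

Each step multiplies the cluster size of at least $\gamma g/4$ states by $\Lambda$. This can happen at most $1/\gamma$ times to any state. There are thus at most $4n/(\gamma^2g)$ steps, and (i) follows from Lemma~\ref{lem:merge} and the triangle inequality.

Let $\nu$ be the empirical distribution of the types. A step changes $\nu$ by a signed measure with conditional mean zero and $\ell^1$-norm at most $2g/n$. So it changes $\E[\nu^{\otimes j}]$ by $O(g^2/n^2)$ in $\ell^1$-norm. The total change is $O(g/n)$, which proves (iii).

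For (ii), consider the final design, and reveal the following about the relabeled states:
\begin{itemize}
\item the group of each state, or the fact that it is left over;
\item the clusters of the $O(g)$ states that are left over;
\item the clusters at one sequence of $M\lceil\ln^2n\rceil=O(n/\ln n)$ independent uniform positions.
\end{itemize}
There are $O(\ln^5n)$ groups, so this information has entropy $O(n\ln\ln n)$. Together with $\rho(\cN_v)$, it determines the variable $A$ of every group. It also determines each $\xi_i$, apart from points that contain a second state of the same group.

The numbers $e^{-f_k(\xi)}$, $k\le K$, form a probability vector. The conditional entropy of the clusters within a group is therefore at most the expected sum of $f_{k(i)}$ over $i\in G$, evaluated at the observed parts of the $\xi_i$. By Lemma~\ref{lem:mf} and the first claim of Lemma~\ref{lem:amb}, this is at most
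\[
s\sum_{k\le K}\E[\Phi_k(A)]+o(dg)\le\#G\,(3\ln\Lambda+\gamma\ln n)+o(dg).
\]
The inequality holds because the procedure has stopped and $\Phi_k\le\ln n$. Summing over the groups gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:rep}}

We may assume that $\eps<1$. Choose $\eta$ so small that $6\tau\sqrt\eta\le\eps/3$ and
\begin{equation}\label{eq:loadtilde}
\frac1n\sum_u|\kappa_{\tilde P}(u)-\kappa_P(u)|\le\eps/4.
\end{equation}
This is possible by Lemma~\ref{lem:couple}(i) and the uniform continuity of $h$ on $[0,C]$. It fixes $\tau'$. Let $\gamma:=\eps/10$, and let $L$ be a large constant. Take the random design of Proposition~\ref{prop:design}, and put $Q:=Q_v$.

\paragraph{Averages are preserved}
Let $\Theta$ be a deterministic function of $j+j'$ types, bounded uniformly in $n$. We claim that
\begin{equation}\label{eq:avg}
\E\Bigl[n^{-j}\sum_{x\in[n]^j}\Bigl(n^{-j'}\sum_{x'\in[n]^{j'}}\bigl(\Theta(v_x,v_{x'})-\Theta(v_x,x')\bigr)\Bigr)^2\Bigr]=o(1).
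\end{equation}
Indeed, after expanding the square, the left side is the mean of a bounded function of the types of $j+2j'$ independent uniform states. This mean would be zero if those types were independent and uniform. Proposition~\ref{prop:design}(iii) thus gives \eqref{eq:avg}. The choice $\Theta=w$ shows that $\zeta(v)\to0$ in probability.

\paragraph{Property (c)}
Let $\omega:=n^r\tilde\pi\le C^r$ and $\mu(a):=n^{-r}\omega(v_a)$. Apply \eqref{eq:avg} to $\omega$, and to $\omega w$ averaged over the first coordinate. Together with \eqref{eq:Qv}, this shows that $\mu$ has mass $1+o(1)$ and that one step of $Q$ changes it by $o(1)$ in $\ell^1$-norm, both in probability. Since $Q$ has mixing time at most $\tau'$, its equilibrium distribution is within $o(1)$ of $\mu$.

It follows that $\sum_y|\iota_Q(y)-\iota_{\tilde P}(v_y)|\to0$ in probability. Now apply \eqref{eq:avg} to $\omega h(w)$, with each of the $r+1$ coordinates held fixed in turn. This gives
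\[
\frac1n\sum_i|\kappa_Q(i)-\kappa_{\tilde P}(v_i)|\to0\quad\text{in probability}.
\]
By \eqref{eq:loadtilde} and Proposition~\ref{prop:design}(iii), the mean of $n^{-1}\sum_i(\kappa_{\tilde P}(v_i)-\kappa)_+$ is at most $\eps/4+o(1)$. By Markov's inequality, we can fix a realization of the design for which (c) holds, $\zeta(v)=o(1)$, and $\W(\cN^\sym_{\mathrm{id}},\cN^\sym_v)=o(\ell)$.

\paragraph{Property (a)}
Lemma~\ref{lem:poisson} now gives $\W(\mathcal{Z}_{\mathrm{id}}^\sym,\mathcal{Z}_v^\sym)=o(\ell)$. Both multisets have $m$ elements. List them with the common segments in the same places, and apply the same uniform reordering to both lists. This couples the two relabeled concatenations so that they differ at $o(\ell)$ times in expectation. By Lemma~\ref{lem:couple},
\[
\bar d(\PP^\sym,\QQ^\sym)\le\eps/3+4(r+2\tau')/L+o(1),
\]
which is at most $\eps$ when $L$ and $n$ are large.

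\paragraph{Property (b)}
Given $\rho(\cN_v)$, the posterior probability of a clustering with the correct sizes is proportional to the product of $\psi$ over the observed segments, evaluated at the types that this clustering assigns. Its logarithm changes by at most $c$ when a segment is added. It changes by at most $2(r+1)\ln(C/\eta)$ when one state in a segment is replaced.

Evaluate this same formula at the complete segments of $\rho(X')$. The resulting expected logarithmic loss bounds the entropy in (b). By Lemmas~\ref{lem:couple}(ii) and~\ref{lem:poisson} and Proposition~\ref{prop:design}(ii), it is at most
\[
(4\gamma+o(1))\,n\ln n+4(r+1)\ln(C/\eta)\,(r+2\tau')\,\ell/L.
\]
This is at most $\eps n\ln n$ when $L$ and $n$ are large. \qed

\section{Upper bound on the regret}\label{app:upper}

\subsection{Which clusters to keep}

Keeping a cluster has a description cost, and dropping it forfeits the information in its windows. The next lemma balances the two.

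\begin{lemma}\label{lem:lp}
Let $\alpha$ be a probability vector on $[K]$, let $a_k,x_k\ge0$, and let $b=\lambda/(r+1)>0$. Let $e(y)\ge0$ be weights on $[K]^{r+1}$ such that
\[
\sum_{s=0}^r\ \sum_{y:\,y_s=k}e(y)\le b\alpha_k+x_k\qquad\text{for all }k.
\]
Call $y$ large if $\sum_sa_{y_s}\le1$, and small otherwise. For $S\subseteq[K]$, say that $y$ is kept if it is large and lies in $S^{r+1}$, and put
\[
\mathrm{Loss}(S):=\sum_{y\text{ not kept}}e(y)-\sum_{k\notin S}\alpha_ka_k.
\]
Then
\[
\min_S\mathrm{Loss}(S)\le\frac{b}{r+1}\cdot\frac{(\lambda-1)_+}{\lambda+r}+\sum_kx_k.
\]
\end{lemma}

\begin{proof}
Let $J:=\sum_k\alpha_ka_k$, $x:=\sum_kx_k$, and $\delta:=(b-1/(r+1))_+$. Summing the constraints gives
\begin{equation}\label{eq:empty}
\mathrm{Loss}(\emptyset)\le\frac{b}{r+1}-J+x.
\end{equation}

For a second candidate, start with $S=[K]$. As long as there is a $k\in S$ for which the kept tuples containing $k$ have total weight $l_k<\alpha_ka_k$, record $l_k$ and remove $k$. For the clusters that survive, set $l_k:=\alpha_ka_k$. For the final set $S$,
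\[
\mathrm{Loss}(S)=\sum_{y\text{ small}}e(y)-\sum_k(\alpha_ka_k-l_k).
\]
Large tuples use at least $l_k$ of the constraint for $k$. Small tuples thus use at most $b\alpha_k+x_k-l_k$.

Define $\chi(a):=\min\{1,\delta a/(b-a)\}$ for $a<b$, and $\chi(a):=1$ for $a\ge b$. Then $\chi(a)(b-a)\le\delta a$ for all $a\ge0$. We claim that $\sum_s\chi(a_{y_s})\ge1$ for every small $y$. This is clear if one of the terms equals $1$. Otherwise all $a_{y_s}$ are less than $b$. Their mean exceeds $1/(r+1)$, so $\delta>0$. The function $\delta a/(b-a)$ is convex and increasing on $[0,b)$, and equals $1/(r+1)$ at $a=1/(r+1)$. The claim follows by Jensen's inequality.

Using the claim, and then $\chi\le1$ and $l_k\le\alpha_ka_k$, we find that
\begin{equation}\label{eq:peel}
\begin{split}
\mathrm{Loss}(S)&\le\sum_k\bigl[\chi(a_k)(b\alpha_k+x_k-l_k)-(\alpha_ka_k-l_k)\bigr]\\
&\le\sum_k\alpha_k\chi(a_k)(b-a_k)+x\le\delta J+x.
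\end{split}
\end{equation}
Average \eqref{eq:empty} and \eqref{eq:peel} with weights $\delta/(1+\delta)$ and $1/(1+\delta)$. The terms with $J$ cancel, and $\delta/(1+\delta)=(\lambda-1)_+/(\lambda+r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\eps\in(0,1/2)$, and take $Q$ and $\sigma$ from Theorem~\ref{thm:rep}. Couple $Y\sim\PP^\sym$ with $Y'=\rho(X')$ so that they differ at no more than $\eps\ell$ times in expectation. We write $\eps'$ for any quantity of the form $O(\eps\ln(1/\eps))+o(1)$, where the constant in the first term does not depend on $\eps$.

\paragraph{The loss of the oracle}
Let $P_\eps:=(1-\eps)P+\eps/n$. Changing one observation changes $\ln\PP_\eps^\sym$ by at most $(r+1)\ln(C/\eps)$, and $\PP_\eps^\sym\ge(1-\eps)^\ell\PP^\sym$. Hence
\[
H(Y')\le\E[-\ln\PP_\eps^\sym(Y')]\le H(Y)+\eps'\ell.
\]
Let $\sigma':=\sigma\circ\rho^{-1}$. Then $H(Y')=H(\QQ)+H(\sigma')-H(\sigma'\mid Y')$. Here $H(\sigma')$ is the logarithm of a multinomial coefficient, so it is at least $n\Ent(\sigma)-n$. By Theorem~\ref{thm:rep}(b),
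\begin{equation}\label{eq:oracle}
H(\PP^\sym)\ge H(\QQ)+n\Ent(\sigma)-\eps'\ell.
\end{equation}

\paragraph{The loss of clustering}
Let $\alpha_k$ be the proportions of $\sigma$, and put $a_k:=\ln(1/\alpha_k)/\ln n$. The two definitions of a large tuple then agree. For a tuple $y$ of clusters, let $e(y)$ be $d/\ln n$ times the sum of $\iota_Q$ over the windows with these clusters. By Theorem~\ref{thm:rep}(c), the constraints of Lemma~\ref{lem:lp} hold with $b=\kappa d/\ln n$ and $\sum_kx_k\le\eps d/\ln n$. Let $S$ minimize the loss in that lemma.

Merge all clusters outside $S$ into one, and call the resulting clustering $\sigma^\circ$. Then
\[
n\Ent(\sigma^\circ)\le n\ln n\sum_{k\in S}\alpha_ka_k+n.
\]
Write $V:=nQ$. On kept tuples, which remain large, let $\theta$ be the smallest grid value that is at least $\max\{V,\eps\}$. On all other tuples let $\theta=1$. This defines a pruned BMC $Q^\circ$. Since $\ln z\le z-1$, for each context $a$,
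\[
\KL\bigl(Q(\cdot\mid a);Q^\circ(\cdot\mid a)\bigr)\le\frac1n\sum_j\Bigl(V\ln\frac V\theta+\theta-V\Bigr)(a,j).
\]
For large $n$, the summand is at most $2\eps$ on kept tuples. It equals $h(V)$ on the others. As $Q$ has bounded mixing time, we obtain
\[
\KL(\QQ;\QQ^\circ)\le n\ln n\sum_{y\text{ not kept}}e(y)+\eps'\ell.
\]
The weights $\theta$ lie in $[\eps,C+2]$, so changing one observation changes $\ln\QQ^\circ$ by $O(\ln(1/\eps))$. Use the relabeling of $Q^\circ$ by $\rho$ as a candidate in \eqref{eq:score}. This gives
\begin{equation}\label{eq:learner}
\E[-\mathcal{S}(Y)]\le H(\QQ)+n\ln n\Bigl(\sum_{y\text{ not kept}}e(y)+\sum_{k\in S}\alpha_ka_k\Bigr)+\eps'\ell.
\end{equation}

Subtract \eqref{eq:oracle} from \eqref{eq:learner}, and use \eqref{eq:kraft} and Lemma~\ref{lem:lp}. Since $(r+1)b\to\lambda$,
\[
\Reg(\mathbb{A}^*,\PP)\le\frac{\ln n}{d}\,\mathrm{Loss}(S)+\eps'\le R(\lambda)+\eps'.
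\]
Let $n\to\infty$ and then $\eps\to0$. \qed

\section{Lower bound on the regret}\label{app:lower}

The class $\cM_n(C,\tau,\kappa)$ is closed under relabeling. Consequently, for any random member $P_T$ of the class and any predictor $\mathbb{A}$,
\begin{equation}\label{eq:cap}
\sup_P\ \ell\,\Reg(\mathbb{A},\PP)\ge\E[\KL(\PP_T^\sym;\mathbb{A})]\ge I(T;Y),
\end{equation}
where $Y\sim\PP_T^\sym$ given $T$. Together with Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:lower} for $\lambda\le1$. Assume from now on that $\lambda>1$.

\subsection{Construction}

Fix $\lambda'\in(1,\lambda)$ and let $\beta:=\lambda'/(\lambda'+r)$. Define $\gamma_1^*$ and $\gamma_2^*$ by
\[
(r+1)(1-\beta)^r\gamma_1^*=\kappa/\lambda',\qquad(r+1)\beta^r\gamma_2^*=\kappa(1-1/\lambda').
\]
Then $\gamma_1^*\le\kappa\lambda^{r-1}$ and $\gamma_2^*\le\kappa(r+1)^{r-1}$, so both are at most $\ln C$. Choose integers $q,j_1,j_2$ such that $\gamma_i:=\ln(q/j_i)$ is positive and slightly less than $\gamma_i^*$. We can arrange that, for some $\delta\in(0,1/2)$,
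\begin{equation}\label{eq:slack}
(r+1)(1-\beta)^r\gamma_1\ge(1+2\delta)\kappa/\lambda.
\end{equation}

Split the states into \emph{cells} of size $q^2$, leaving fewer than $q^2$ states idle. Index the states in each cell by two phases $(\varphi^{\mathrm{in}},\varphi^{\mathrm{out}})\in\mathbb{Z}_q^2$. A fraction $\beta+o(1)$ of the cells are \emph{hidden}. Divide these as evenly as possible into $K_H:=\lceil n^{(1+\delta)/(r+1)}\rceil$ \emph{kinds}. The other cells are \emph{anchors}, and are divided as evenly as possible into $\lceil\ln^3n\rceil$ further kinds. Idle states form a kind of their own.

A tuple $k$ of $r+1$ kinds is a \emph{probe} if one entry is hidden and the others are anchors. It is a \emph{secret} if all entries are hidden. Let $T(k)$ be independent and uniform on $\mathbb{Z}_q$ for all probes and secrets, and write $T=(T_1,T_2)$ for these two parts. If the kinds of a window $y$ form a probe ($i=1$) or a secret ($i=2$) $k$, set
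\[
P_T(y_r\mid y_0,\ldots,y_{r-1}):=\frac{q}{j_in}\,\mathbf{1}\bigl[\varphi^{\mathrm{in}}(y_r)-\varphi^{\mathrm{out}}(y_0)-T(k)\in\{1,\ldots,j_i\}\bigr].
\]
For all other windows, set it to $1/n$. These probabilities are at most $C/n$.

The chain has a simple description. The cells (or idle states) and out-phases at different times are independent, and do not depend on $T$. If the window ending at time $t$ is a probe or a secret $k$, then the in-phase at time $t$ is the out-phase at time $t-r$, plus $T(k)$, plus independent noise. Otherwise it is uniform. So $X_t$ is a function of independent variables attached to the times $t-r,\ldots,t$, and the mixing time is at most $2r$.

Summing $P_T$ over $y_0$ gives $1$, so $\pi$ is uniform. Within a probe or a secret, fixing one state and averaging $h(nP_T)$ over the other phases gives $\gamma_1$ or $\gamma_2$, respectively. Up to $o(1)$, the loads of a hidden state and of an anchor are therefore
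\[
(r+1)\bigl[(1-\beta)^r\gamma_1+\beta^r\gamma_2\bigr]
\qquad\text{and}\qquad
(r+1)\,r\beta(1-\beta)^{r-1}\gamma_1.
\]
Both expressions equal $\kappa$ when $\gamma_i=\gamma_i^*$. Idle states have load zero. Thus $P_T\in\cM_n(C,\tau,\kappa)$ for every $T$ when $n$ is large.

\subsection{The probes identify the hidden states}

Let $\Theta$ record the kind and phases of each state after relabeling.

\begin{lemma}\label{lem:decode}
It holds that $H(\Theta\mid Y,T_1)=o(\ell)$.
\end{lemma}

\begin{proof}
Reveal all phases, the kinds of the states that are not hidden, and which states are hidden. This costs $O(n\ln\ln n)$ nats. By Fano's inequality, it suffices to recover the kind of each hidden state with error probability $o(1)$.

Fix a hidden state $u$ of kind $k$. Let $N_u$ be the number of probe windows of the trajectory that contain $u$. Given $T$ and all cells, the phases at any one time are uniform. Hence $N_u$ has conditional mean $(1+o(1))d(r+1)(1-\beta)^r$ given $T$. It is a sum of indicators with bounded dependence range, so its conditional variance is $O(d)$. By Chebyshev's inequality and \eqref{eq:slack}, with probability $1-o(1)$,
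\[
\gamma_1N_u\ge(1+2\delta-o(1))\frac{\ln n}{r+1}.
\]
If two of these windows have the same tuple of kinds, then two visits to the cell of $u$ have anchors of the same kind directly before them, or directly after them. The expected number of such pairs of visits is $O(d^2/\ln^3n)=o(1)$. So the $N_u$ tuples are distinct with probability $1-o(1)$.

Call a hidden kind $k'$ \emph{consistent} if all these windows would have positive probability if $u$ were of kind $k'$. The true kind is consistent. The set of windows, their kinds, and their phase differences $\varphi^{\mathrm{in}}(y_r)-\varphi^{\mathrm{out}}(y_0)$ are functions of three things: the independent variables that drive the chain, $T_2$, and the values of $T_1$ on probes that contain $k$. They are therefore independent of the values of $T_1$ on probes that contain $k'\ne k$.

When the tuples are distinct, $k'$ is thus consistent with conditional probability $e^{-\gamma_1N_u}$. A union bound over the $K_H$ kinds shows that $k$ is the only consistent kind with probability $1-o(1)$.
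\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N$ be the number of distinct secrets that occur in the trajectory. The expected number of secret windows is $(1+o(1))\beta^{r+1}\ell$. The expected number of pairs of windows with the same secret is $O(\ell^2K_H^{-r-1}+\ell/K_H)=o(\ell)$, where the second term accounts for overlapping windows. So $\E[N]=(1+o(1))\beta^{r+1}\ell$.

The table $T_2$ is independent of $(\Theta,T_1)$. Given $Y$ and $\Theta$, its value at each observed secret is confined to at most $j_2$ of the $q$ possibilities. Therefore $I(T_2;Y\mid\Theta,T_1)\ge\gamma_2\E[N]$. By Lemma~\ref{lem:decode},
\[
I(T;Y)\ge I(T_2;Y\mid T_1)\ge I(T_2;Y\mid\Theta,T_1)-H(\Theta\mid Y,T_1)\ge(\beta^{r+1}\gamma_2-o(1))\,\ell.
\]
Finally,
\[
\beta^{r+1}\gamma_2^*=\frac{\kappa}{r+1}\cdot\frac{\lambda'-1}{\lambda'}\cdot\frac{\lambda'}{\lambda'+r}=R(\lambda').
\]
Insert this in \eqref{eq:cap}, and let $\gamma_2\uparrow\gamma_2^*$ and $\lambda'\uparrow\lambda$. The minimax regret then has limit inferior at least $R(\lambda)$. Theorem~\ref{thm:upper} gives the matching upper bound. \qed

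\end{document}
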